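\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem,algorithm,float,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Sweep}{\operatorname{Sweep}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\chis}{\chi_\star}
\newcommand{\Tsc}{T_{\rm sc}}

\title{Optimization with Many Affine Channels\\ at the Rate of the Best Channelwise Preconditioner}
\author{Claude}
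\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smooth strongly convex minimization under $J$ blocks of affine constraints, called channels, that can only be accessed separately. Let $\chis^2$ be the smallest condition number that channelwise preconditioning can give their stack. For $J\ge3$ the best preconditioner depends on all channels at once and is unknown to the method. We determine what this ignorance costs. The optimal number of calls per channel is $\chis\sqrt\kappa\log(1/\eps)$ multiplied by $\Theta(\sqrt J)$ if the channels are applied as a stack, by $\Theta(\log J)$ for deterministic methods that call them one at a time, and by $\Theta(1)$ for randomized ones. The deterministic bound comes from a parameter-free sweep, cyclic projection damped along a binary tree, which competes with every channelwise preconditioner simultaneously. The lower bounds need no linear-span assumption.
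\end{abstract}

\section{Introduction}
The complexity of decentralized and affinely constrained optimization is usually a product of condition numbers: one for the objective and others for the constraints and the network \citep{scaman,salim,yarmoshik}. The constraint factor depends on how the equations are written, and whoever holds a block of equations is free to rewrite it. We therefore consider
\begin{equation}
\boxed{\ \min_{w\in\R^d}F(w)\quad\text{s.t.}\quad K_jw=v_j,\qquad j=1,\ldots,J,\ }
\label{eq:problem}
\end{equation}
and measure the constraints by their \emph{intrinsic factor}
\begin{equation}
\chis^2:=\inf_{S_1,\ldots,S_J\ \text{invertible}}\ \kappa_+\Bigl(\sum_{j=1}^JK_j^\top S_j^\top S_jK_j\Bigr),
\label{eq:chistar}
\end{equation}
where $\kappa_+$ is the ratio of the largest to the smallest positive eigenvalue.

\citet{source} treat two channels. They show that, once common rows are removed, $\chis=\cot(\theta_F/2)$ for the Friedrichs angle $\theta_F$ between the row spaces, and that this factor determines the affine-oracle complexity. The two facts fit together because the infimum is attained by whitening each channel, which requires no knowledge of the other one. For $J\ge3$ whitening is no longer optimal. Their general bound uses the factor $\chi_{\times,J}$ of the whitened stack, and they leave the multi-channel geometry open. We ask an operational question about it:
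\begin{quote}
\emph{Can a method that sees each channel only through its whitened oracle run as fast as if it had been given the best channelwise preconditioner?}
\end{quote}
We require dimension-free bounds, so there is no time to learn the matrices $S_j$. Nevertheless, the answer is yes up to a factor $\log J$, with a fixed order of calls and no setup. That factor is unavoidable without randomness.

\paragraph{Where many channels arise.}
\begin{itemize}[leftmargin=1.2em,itemsep=1pt,topsep=1pt]
\item \emph{Node-wise constraints.} In the CC-MAC model of \citet{source}, agent $i$ imposes $D_iz=e_i$ on a shared variable. Every agent is a channel, and choosing the best $S_i$ requires the other agents' data.
\item \emph{Block relaxation.} Whitening corresponds to block-Jacobi scaling, and $\chis^2$ to optimal block-diagonal scaling.
\item \emph{Row-action solvers.} If each channel is one equation, $\chis^2$ is the condition number under the best row weights.
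\end{itemize}

\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.2em,itemsep=1pt,topsep=1pt]
\item \textbf{A sweep that competes with every channelwise preconditioner.} Two calls per channel apply a fixed symmetric operator with the correct kernel and condition number at most $(1+\lceil\log_2J\rceil)^2\chis^2$. Its coefficients do not depend on the data (Theorem~\ref{thm:sweep}).
\item \textbf{Necessity of the logarithm.} Every deterministic method loses a factor $\Omega(\log J)$, even with adaptive order and arbitrary queries. Randomized methods lose only a constant (Theorem~\ref{thm:minimax}).
\item \textbf{The exact cost of stacking.} We prove the sharp inequality $\chi_{\times,J}^2\le(J-1)\chis^2+1$ and its refinement for linearly independent channels. No method that applies the channels as a stack avoids this loss (Proposition~\ref{prop:whitening} and Theorem~\ref{thm:minimax}).
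\end{itemize}

\paragraph{Relation to prior and concurrent work.}
Optimality of whitening for two blocks goes back to \citet{eisenstat} and \citet{demmel83}. The bound $\chi_{\times,J}^2\le J\chis^2$ is the block form of a theorem of \citet{sluis}; see \citet{demmel83,demmel23}. Better scalings can be computed or certified by semidefinite programming \citep{jambulapati,li}. Our methods never compute one.

Cyclic relaxation has rates that involve the logarithmic norm of triangular truncation \citep{kwapien,oswald,oswaldzhou}. Those rates refer to the spectrum of a scaling that must be supplied, and undamped cyclic sweeps can be polynomially slower than random ones \citep{sunye}. Our sweep is analyzed by dyadic chaining, as in the Rademacher--Menshov inequality. For projection problems, the randomized upper bound follows from known accelerated randomized projections \citep{leesidford,tu,gower}. We only combine them with an outer loop.

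\citet{woodworth} separate deterministic from randomized finite-sum minimization in terms of the given smoothness constants. Our adversary also assigns the links of a chain to components online. The additional difficulty is to show that a good hidden preconditioner exists, whatever assignment the method forces. We remove the span assumption by known rotation arguments \citep{nemirovski,chewi}; see \citet{derezinski} and \citet{shamir} for recent results on a single matrix.

\paragraph{Closest asymptotic comparison.}
Let $\kappa$ bound the condition number of $F$, let $\chis\le\Xi$, and put $\Tsc:=\sqrt\kappa\log(1/\eps)$. The second row of Table~\ref{tab:comparison} is the best previous dimension-free deterministic bound known to us.

\begin{table}[H]
\centering\small
\caption{Calls per channel on the class $\chis\le\Xi$, for small $\eps$.}
\label{tab:comparison}
\begin{tabular}{@{}lll@{}}
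\toprule
Work & Access & Calls per channel\\
\midrule
\citet{source} & stacked, $J=2$, linear span & $\Theta(\Xi\,\Tsc)$\\
\citet{source} with \citet{demmel83} & stacked, deterministic & $O(\sqrt J\,\Xi\,\Tsc)$\\
Consequence of \citet{gower} & randomized, $\kappa=1$ & $O(\Xi\log(1/\eps))$\\
\textbf{This work} & stacked & $\Theta(\sqrt J\,\Xi\,\Tsc)$\\
\textbf{This work} & deterministic & $\Theta(\log J\cdot\Xi\,\Tsc)$\\
\textbf{This work} & randomized & $\Theta(\Xi\,\Tsc)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Class and Semidefinite Reformulation}
The function $F$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu$. The feasible set $\cF$ of \eqref{eq:problem} is nonempty, and $w^\star$ is the solution. Put $U_j=\Range(K_j^\top)$ and $\cU=\sum_jU_j\ne\{0\}$, with orthogonal projectors $P_j$ and $P$. The channels are \emph{independent} if this sum is direct. The whitened factor is $\chi_{\times,J}^2=\kappa_+(\sum_jP_j)$. Throughout, $J\ge2$.

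Call a matrix $G$ \emph{admissible} if $G=\sum_jG_j$ with $G_j\succeq0$ and $\Range(G_j)\subseteq U_j$. The summands in \eqref{eq:chistar} are exactly the positive semidefinite matrices with range $U_j$. Perturbing $G_j$ by a small multiple of $P_j$, and using compactness, gives
\begin{equation}
\chis\le\Xi\quad\Longleftrightarrow\quad P\preceq G\preceq\Xi^2P\ \text{ for some admissible }G.
\label{eq:admissible}
\end{equation}

\paragraph{Oracle and accuracy conventions.}
Let $(\widehat K_j,\widehat v_j)$ be the whitened channel, so that $\widehat K_j^\top\widehat K_j=P_j$. A \emph{call} to channel $j$ takes $w\in\R^d$ and $\alpha\in\R$ and returns
\[
\widehat K_j^\top(\widehat K_jw-\alpha\widehat v_j)=P_j(w-\alpha w^\star).
\]
With $\alpha=1$ it yields the projection $\Pi_j(w)$ onto $\{K_jw=v_j\}$. A method knows $d,J,L,\mu,\Xi,\eps$. It may call channels and $\nabla F$ at arbitrary points, and all other computation is free. We distinguish three models.
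\begin{itemize}[leftmargin=1.2em,itemsep=1pt,topsep=1pt]
\item \emph{Stacked.} Calls come in simultaneous batches, one call per channel, possibly with different arguments. Randomization is allowed. Cross-APAPC of \citet{source} is of this type.
\item \emph{Deterministic.} Calls are made one at a time, adaptively, without randomness.
\item \emph{Randomized.} The same, with randomness.
\end{itemize}
A method succeeds if, with probability at least $2/3$,
\[
\|w_{\rm out}-w^\star\|\le\eps R,\qquad R:=\|w^\star\|+\|\nabla F(w^\star)\|/L.
\]
For each model let $N$ be the least number of channel calls that suffices on all instances with $\chis\le\Xi$, in every dimension. Any dimension-independent number of gradient calls is allowed. We denote $N/J$ by $\mathfrak C_{\rm stack}$, $\mathfrak C_{\rm det}$ and $\mathfrak C_{\rm rand}$, respectively. All implicit constants are universal.

\section{The Multi-Channel Geometry}
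We first determine how far whitening can be from optimal. Given $\Xi\ge1$, put
\begin{equation}
a:=\frac1{(J-1)\Xi^2+1},\qquad
b:=\begin{cases}1&\text{for arbitrary channels},\\[2pt]
\dfrac{\Xi^2}{\Xi^2+J-1}&\text{for independent channels}.\end{cases}
\label{eq:ab}
\end{equation}

\begin{proposition}[Sharp loss of separate whitening]
\label{prop:whitening}
If $\chis\le\Xi$, then $JaP\preceq\sum_jP_j\preceq JbP$, and hence $\chi_{\times,J}^2\le b/a$. For every $\Xi\ge1$, equality is attained in the independent class when $J\ge2$ and in the general class when $J\ge3$.
\end{proposition}

For two independent channels $b/a=\Xi^2$, which recovers the optimality of whitening. For many independent channels $b/a$ tends to $\Xi^4$. With overlap, $b/a=J$ already at $\Xi=1$.

Plain cyclic projection does not repair this loss. Take $J$ lines in the plane at angles $\pi j/J$. Here $\chis=1$, but the product of the projections has norm $\cos^{J-1}(\pi/J)\ge1-\pi^2/(2J)$. The iterate travels far in many short steps and barely shrinks. Algorithm~\ref{alg:sweep} makes long travel shrink the iterate: after each dyadic group of channels, it moves part of the way back to where that group started. Let $h=\lceil\log_2J\rceil$, and let $\Pi_j$ be the identity for $J<j\le2^h$.

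\begin{algorithm}[H]
\caption{$\Sweep(I,w)$: tree-damped projection over a dyadic block $I$ of $2^i$ channels}
\label{alg:sweep}
\begin{algorithmic}[1]
\If{$I=\{j\}$} \State \Return $\Pi_j(w)$ \EndIf
\State Split $I$ into its first half $I_1$ and second half $I_2$
\State $w'\gets\Sweep(I_2,\Sweep(I_1,w))$
\State \Return $(w+i\,w')/(i+1)$
\end{algorithmic}
\end{algorithm}

The full sweep calls each channel once and has the form $w\mapsto w^\star+E(w-w^\star)$. By induction, the sweep in reversed order has linear part $E^\top$. A forward and a backward sweep therefore evaluate $Q(w-w^\star)$, where $Q:=\mathrm{Id}-E^\top E$.

\begin{theorem}[One operator dominates every channelwise preconditioner]
\label{thm:sweep}
For every ordering of the channels and every nonzero admissible $G$,
\begin{equation}
\frac1{(h+1)^2}\,\frac G{\|G\|}\ \preceq\ Q\ \preceq\ P.
\label{eq:domination}
\end{equation}
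In particular, $Q$ has range $\cU$ and positive spectrum in $[((h+1)\chis)^{-2},1]$. If the sweep uses approximately whitened channels, $\frac12P_j\preceq\widehat K_j^\top\widehat K_j\preceq P_j$, then \eqref{eq:domination} holds with $3(h+1)^2$ in place of $(h+1)^2$.
\end{theorem}

\section{Accelerated Method from the Multi-Channel Geometry}
A possibly random map $\mathsf A$ is a \emph{$\delta$-projector} if, for every $w$,
\[
\mathsf A(w)-w\in\cU,\qquad \E\dist(\mathsf A(w),\cF)^2\le\delta^2\dist(w,\cF)^2.
\]
Chebyshev iteration for $\sum_jP_j$ gives one in the stacked model, and Chebyshev iteration for $Q$ gives a deterministic one. Accelerated randomized projection gives a third. All three fit the following outer loop, which is Nesterov's method with warm-started projections. The recursion is that of \citet{mudag}. That constant inner accuracy can suffice is known for consensus constraints \citep{kovalev}; we prove the version needed here.

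\begin{algorithm}[H]
\caption{Accelerated gradient method with a $\delta$-projector $\mathsf A$}
\label{alg:outer}
\begin{algorithmic}[1]
\State $\theta\gets(2\kappa)^{-1/2}$, $\beta\gets(1-\theta)/(1+\theta)$, $x_0=y_0=s_{-1}\gets0$
\For{$k=0,\ldots,T-1$}
\State $s_k\gets y_k-\nabla F(y_k)/(2L)$
\State $x_{k+1}\gets\mathsf A(x_k+s_k-s_{k-1})$ \Comment{fresh randomness, if any}
\State $y_{k+1}\gets x_{k+1}+\beta(x_{k+1}-x_k)$
\EndFor
\State \Return $x_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bounds]
\label{thm:upper}
Let $\chis\le\Xi$ and $0<\eps\le1/2$. With a universal $\delta>0$, Algorithm~\ref{alg:outer} succeeds after $T=O(\sqrt\kappa\log(\kappa/\eps))$ gradient calls. The total number of channel calls, divided by $J$, is
\[
O(\sqrt{b/a}\;T)\ \ \text{(stacked)},\qquad O(\log J\cdot\Xi\,T)\ \ \text{(deterministic)},\qquad O(\Xi\,T)\ \ \text{(randomized)}.
\]
\end{theorem}

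\paragraph{Decentralized realization.}
Consider $\min_z\sum_if_i(z)$ subject to $D_iz=e_i$ on a connected network of $n=J$ agents. The order in Theorem~\ref{thm:sweep} is arbitrary, so we may number the agents along a depth-first tour of a spanning tree. A sweep is then a token that makes $2(n-1)$ hops and carries the $O(\log n)$ vectors of the recursion stack. A gradient costs one broadcast and one aggregation. The method thus transmits $O(n\log^2n\cdot\Xi\,T)$ vectors on every graph. The stacked method, run on the same tree, transmits $O(n^{3/2}\,\Xi\,T)$.

\subsection{Minimax optimality}
\begin{theorem}[The cost of not knowing the preconditioner]
\label{thm:minimax}
There is a universal $c$ such that for all $J\ge3$, $\Xi\ge3$, $\kappa\ge1$ and $0<\eps\le(J\kappa\Xi)^{-c}$,
\[
\mathfrak C_{\rm rand}=\Theta(\Xi\,\Tsc),\qquad
\mathfrak C_{\rm det}=\Theta(\log J\cdot\Xi\,\Tsc),\qquad
\mathfrak C_{\rm stack}=\Theta(\sqrt J\,\Xi\,\Tsc).
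\]
On the subclass of independent channels, $\mathfrak C_{\rm stack}=\Theta(\min\{\Xi,\sqrt J\}\,\Xi\,\Tsc)$.
\end{theorem}

For $\kappa=1$ the stacked result is exact: the best worst-case convergence factor per batch is $(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$; see Appendix~\ref{app:stack}. The deterministic result also shows that no deterministic construction with $O(1)$ calls per channel can improve the order $\log^2J$ in Theorem~\ref{thm:sweep}.

The deterministic hard instance is a chain of equations. Equation $t$ belongs to every channel except the one called at time $t$, so each call advances by at most one link. We then build a hidden preconditioner by cutting the missing equations out of the inverse Gram matrix with logarithmic bumps. Such a bump has height of order $\log J$, whereas convolution with its derivative, a truncated Hilbert transform, has bounded norm. This gap produces the logarithm.

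\section{Discussion and Conclusions}
With two channels, one number describes both the best conditioning that separate preprocessing can reach and the complexity of the problem. With many channels, $\chis$ keeps the second role if the channels are called in turn. Applying them as a stack loses up to $\sqrt J$. A fixed damped cyclic order loses only $\log J$, and this factor is all that randomization can gain in the worst case.

The results count calls and messages in exact arithmetic. The sweep is sequential, so we claim no gain in latency, and we report no experiments. The deterministic lower bound uses overlapping channels. For independent channels our bounds leave the deterministic loss between a constant and $\min\{\Xi,\log J\}$, and we do not know its order.

\appendix
\section*{Appendix}
Appendix~\ref{app:geometry} proves the two operator inequalities, and Appendix~\ref{app:upper} proves Theorem~\ref{thm:upper}. Since $b/a\asymp J\Xi^2$ in general and $b/a\asymp\min\{\Xi^2,J\}\,\Xi^2$ for independent channels, this gives the upper bounds in Theorem~\ref{thm:minimax}. Appendices~\ref{app:stack} and~\ref{app:det} prove the lower bounds.

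\section{The Tree Sweep and Separate Whitening}
\label{app:geometry}
\subsection{Proof of Theorem~\ref{thm:sweep}}
Translate so that $w^\star=0$. The map $E$ preserves $\cU$ and is the identity on $\cU^\perp$, so $Q\preceq P$.

Run the sweep from $x$. For a dyadic block $I$, let $x_I$ be its input and $x_I^+$ its output, and put
\[
\Delta_I:=x_I-x_I^+,\qquad \cD_I:=\|x_I\|^2-\|x_I^+\|^2.
\]
At a leaf, $\cD_I=\|\Delta_I\|^2$. For $|I|=2^i$ with $i\ge1$, apply the identity
\[
\|(1-\omega)u+\omega u'\|^2=(1-\omega)\|u\|^2+\omega\|u'\|^2-\omega(1-\omega)\|u-u'\|^2
\]
with $\omega=i/(i+1)$. It gives
\begin{equation}
(i+1)\cD_I=i\,(\cD_{I_1}+\cD_{I_2})+\frac{i+1}i\|\Delta_I\|^2.
\label{eq:dissipation}
\end{equation}
By induction, $(i+1)\cD_I\ge\sum_{I'\subseteq I}\|\Delta_{I'}\|^2$. At the root this reads
\begin{equation}
\sum_I\|\Delta_I\|^2\le(h+1)\,x^\top Qx.
\label{eq:squarefunction}
\end{equation}

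A first half receives the input $x_I$ of its parent, and a second half receives $x_I-\Delta_{I_1}$. Hence the output of leaf $j$ is $x-d_j$, where $d_j$ is a sum of $\Delta_I$ over at most $h+1$ distinct blocks: the leaf itself and at most one left sibling on each level. This output is orthogonal to $U_j$, so $x^\top G_jx=d_j^\top G_jd_j$. By Cauchy--Schwarz,
\[
x^\top Gx=\sum_jd_j^\top G_jd_j
\le(h+1)\sum_j\sum_I\Delta_I^\top G_j\Delta_I
\le(h+1)\|G\|\sum_I\|\Delta_I\|^2.
\]
Together with \eqref{eq:squarefunction}, this proves \eqref{eq:domination}. The spectral claim follows from \eqref{eq:admissible}.

With approximate whitening, a leaf $I=\{j\}$ satisfies $\cD_I\ge\|\Delta_I\|^2$ and $\cD_I\ge\frac12\|P_jx_I\|^2$. Thus \eqref{eq:squarefunction} still holds, and \eqref{eq:dissipation} also gives $\sum_j\|P_jx_{\{j\}}\|^2\le2(h+1)x^\top Qx$. Replace the leaf's own term in $d_j$ by $P_jx_{\{j\}}$, and add these vectors to the family used in Cauchy--Schwarz. The bound is multiplied by three. \qed

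\subsection{Proof of Proposition~\ref{prop:whitening}}
Take $G$ as in \eqref{eq:admissible}, and complexify. For $u\in\cU$ put $y=G^\dagger u$ and $u_j=G_jy\in U_j$, so that $u=\sum_ju_j$. If $|\zeta_j|=1$, then for every $z$,
\[
\Bigl|\Bigl\langle z,\sum_j\zeta_ju_j\Bigr\rangle\Bigr|\le(z^*Gz)^{1/2}(y^*Gy)^{1/2}\le\Xi\|z\|\|u\|.
\]
Hence $\|\sum_j\zeta_ju_j\|\le\Xi\|u\|$. With $\zeta=e^{2\pi\mathrm i/J}$, Parseval's identity gives
\begin{equation}
\sum_j\|u_j\|^2=\frac1J\Bigl(\|u\|^2+\sum_{m=1}^{J-1}\Bigl\|\sum_j\zeta^{jm}u_j\Bigr\|^2\Bigr)\le\frac{\|u\|^2}{Ja}.
\label{eq:parseval}
\end{equation}
Since $\|u\|^2=\sum_j\langle P_ju,u_j\rangle$, Cauchy--Schwarz yields $\sum_j\|P_ju\|^2\ge Ja\|u\|^2$.

The upper bound is trivial for $b=1$. For independent channels the decomposition $u=\sum_ju_j$ is unique. The map $u\mapsto\sum_j\zeta_ju_j$ then has an inverse of the same form, so $\|\sum_j\zeta_ju_j\|\ge\|u\|/\Xi$. The identity in \eqref{eq:parseval} now gives $\|\sum_ju_j\|^2\le Jb\sum_j\|u_j\|^2$ for all $u_j\in U_j$. The squared norm of this summation map is $\|\sum_jP_j\|$. Sharpness is shown in Appendix~\ref{app:simplex}. \qed

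\section{Upper Bounds}
\label{app:upper}
\begin{lemma}[Constant projection accuracy suffices]
\label{lem:outer}
There are universal $\delta,C>0$ such that Algorithm~\ref{alg:outer} satisfies $\E\|x_T-w^\star\|^2\le C\kappa(1-\theta)^TR^2$.
\end{lemma}
\begin{proof}
Normalize $L=1$, so $\theta^2=\mu/2$. A bar denotes projection onto $\cF$. Put
\[
g_k=\nabla F(y_k),\quad \tilde g_k=g_k-Pg_k,\quad \Delta_k=g_k-g_{k-1},\quad e_k=x_k-\bar x_k,\quad d_k=y_k-\bar y_k.
\]
With $e_{-1}:=e_0$ we have $d_k=(1+\beta)e_k-\beta e_{k-1}$. By induction $x_{k+1}-s_k\in\cU$, so $\bar x_{k+1}=\bar y_k-\tilde g_k/2$. For $z_k:=\bar y_k+(\bar y_k-\bar x_k)/\theta$, substitution gives
\begin{equation}
\bar x_{k+1}=(1-\theta)\bar x_k+\theta z_{k+1},\qquad
z_{k+1}=(1-\theta)z_k+\theta\bar y_k-(\theta/\mu)\tilde g_k.
\label{eq:z}
\end{equation}

\emph{Energy.} Define
\[
\phi_k=F(y_k)-\langle g_k,d_k\rangle-F(w^\star),\qquad
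\psi_{k+1}=\phi_k-\tfrac14\|\tilde g_k\|^2,\qquad
V_k=\psi_k+\tfrac\mu2\|z_k-w^\star\|^2.
\]
Strong convexity gives
\begin{equation}
0\ge\phi_k+\langle\tilde g_k,w^\star-\bar y_k\rangle+\tfrac\mu2\|w^\star-\bar y_k\|^2.
\label{eq:sc}
\end{equation}
For $k\ge1$, smoothness and convexity give $F(y_{k-1})\ge F(y_k)+\langle g_k,y_{k-1}-y_k\rangle+\frac12\|\Delta_k\|^2$, that is,
\[
\phi_{k-1}\ge\phi_k+\langle\tilde g_k,\bar y_{k-1}-\bar y_k\rangle+\langle\Delta_k,d_{k-1}\rangle+\tfrac12\|\Delta_k\|^2.
\]
Insert $\bar y_{k-1}=\bar x_k+\tilde g_{k-1}/2$ and use $\frac12\langle\tilde g_k,\tilde g_{k-1}\rangle-\frac14\|\tilde g_{k-1}\|^2\ge-\frac14\|\Delta_k\|^2$. By Young's inequality,
\begin{equation}
\psi_k\ge\phi_k+\langle\tilde g_k,\bar x_k-\bar y_k\rangle+\sigma_k,\qquad
\sigma_k:=\tfrac18\|\Delta_k\|^2-2\|d_{k-1}\|^2.
\label{eq:cvx}
\end{equation}
Expanding the square in \eqref{eq:z} and using convexity of $\|\cdot\|^2$, we get
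\[
V_{k+1}\le\phi_k+\langle\tilde g_k,\theta w^\star+(1-\theta)\bar x_k-\bar y_k\rangle
+\tfrac\mu2\bigl((1-\theta)\|z_k-w^\star\|^2+\theta\|\bar y_k-w^\star\|^2\bigr).
\]
By \eqref{eq:sc} and \eqref{eq:cvx}, $V_{k+1}\le(1-\theta)(V_k-\sigma_k)$.

Since $g^\star:=\nabla F(w^\star)\in\cU$, the number $\phi_k+\langle g_k-g^\star,d_k\rangle$ is the Bregman divergence of $F$ between $y_k$ and $w^\star$. It lies between $\frac12\|g_k-g^\star\|^2$ and $\frac12\|y_k-w^\star\|^2$. As $\|\tilde g_k\|\le\|g_k-g^\star\|$, it follows that $\psi_{k+1}\ge-\|d_k\|^2$ and $V_1\le3R^2$.

\emph{Infeasibility.} We have $\|e_0\|\le R$ and $\E\|e_1\|^2\le3R^2$. For $k\ge1$, the argument of $\mathsf A$ differs from its projection onto $\cF$ by
\[
(2+\beta)e_k-(1+2\beta)e_{k-1}+\beta e_{k-2}-P\Delta_k/2.
\]
Therefore $\E\|e_{k+1}\|^2\le20\delta^2\,\E(\|e_k\|^2+\|e_{k-1}\|^2+\|e_{k-2}\|^2+\|\Delta_k\|^2)$.

\emph{Summation.} Let $\lambda=(1-\theta)^{-1}<4$, $X=\sum_{k=0}^T\lambda^k\E\|e_k\|^2$ and $Y=\sum_{k=1}^{T-1}\lambda^k\E\|\Delta_k\|^2$. Both sums are finite. Summing the two recursions with weights $\lambda^{k+1}$ gives, for a universal $C'$,
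\[
X\le C'R^2+C'\delta^2(X+Y),\qquad
\tfrac\mu2\lambda^T\E\|z_T-w^\star\|^2+\tfrac18Y\le C'(R^2+X).
\]
For small $\delta$ these force $X,Y=O(R^2)$. Thus $\E\|e_T\|^2$ and $\E\|z_T-w^\star\|^2$ are $O(\kappa\lambda^{-T}R^2)$ for every $T\ge1$. The first identity in \eqref{eq:z} transfers this bound to $\bar x_T$, by Minkowski's inequality and $\theta\sum_{i\ge0}(1-\theta)^{i/2}\le2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
By Lemma~\ref{lem:outer} and Markov's inequality, it suffices to construct $\delta$-projectors.

Suppose $M\succeq0$ has range $\cU$ and positive spectrum in $[m_-,m_+]$. With $O(\sqrt{m_+/m_-})$ evaluations of $M(\cdot-w^\star)$, Chebyshev iteration computes $w^\star+r(M)(w-w^\star)$, where $r(0)=1$ and $|r|\le\delta$ on $[m_-,m_+]$. This is a $\delta$-projector. Taking $M=\sum_jP_j$ and $M=Q$ proves the first two bounds.

For the third we recall the argument of \citet{gower}. Measure all points from the projection of the input onto $\cF$, so that they lie in $\cU$. Let $M=\sum_jP_j$, which satisfies $M\succeq\Xi^{-2}P$ by Proposition~\ref{prop:whitening}, and let $\eta=1/(J\Xi)$. Start with $z=x$ equal to the input. Draw $j$ uniformly and iterate
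\[
y=\frac{x+\eta z}{1+\eta},\qquad x^+=y-P_jy,\qquad z^+=(1-\eta)z+\eta y-\Xi P_jy.
\]
Put $V=\|x\|^2+\Xi^{-2}z^\top M^\dagger z$. We have $P_jM^\dagger P_j\preceq P_j$ because $P_j\preceq M$, and $\eta((1-\eta)z+\eta y)=y-(1-\eta)x$. Hence
\[
\E V^+\le(1-\eta)\Xi^{-2}z^\top M^\dagger z+(1+\eta)\|y\|^2-2\langle y-(1-\eta)x,y\rangle\le(1-\eta)V.
\]
Initially $V\le2\|x\|^2$, so $O(J\Xi)$ calls give a $\delta$-projector. \qed

\section{Stacked and Randomized Lower Bounds}
\label{app:stack}
All hard objectives have the form $F(w)=\frac12w^\top Hw$ with $\mathrm{Id}\preceq H\preceq\kappa\,\mathrm{Id}$, so $R\le2\|w^\star\|$. In a \emph{span run}, every vector argument and the output are linear combinations of answers already received. The following lemma is the block-Krylov reduction of \citet{chewi}, for several matrices.

\begin{lemma}[Reduction to span runs]
\label{lem:rotation}
Fix such an instance on $\R^D$, a budget of channel calls or of batches, and a budget of gradient calls. Suppose every span run within these budgets has error at least $\eta\|w^\star\|$. Then there is a random instance on which every method within these budgets has error at least $\eta\|w^\star\|/2$ with probability at least $0.9$. It preserves $\|w^\star\|$, the bounds on $\kappa$ and $\chis$, and independence.
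\end{lemma}
\begin{proof}
Let $m$ bound the total number of queries, counting the output as one, and let $n\ge14Dm$. On $\R^D\otimes\R^n$ take the matrices $H\otimes\mathrm{Id}$ and $P_j\otimes\mathrm{Id}$, with solution $w^\star\otimes e_1$. Rotate this instance by a Haar orthogonal matrix $O$, and fix the method's randomness.

Let $V$ be the span of the unrotated queries and answers so far. Given these vectors and their rotated images, $O$ is uniform among the orthogonal maps with the known restriction to $V$. This holds by induction, because each step reveals only the image or preimage of one already determined vector. Thus the component in $V^\perp$ of the next unrotated query is zero or has a uniform direction. We generate that direction by projecting a fresh Gaussian vector. Consequently, every unrotated query lies in the span of earlier answers and independent standard Gaussian vectors $g_1,\ldots,g_m$.

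View each $g_i$ as $D$ vectors in $\R^n$, and let $e$ be the component of $e_1$ orthogonal to all $Dm$ of them. Then $\E(1-\|e\|^2)\le Dm/n$, so $\|e\|\ge1/2$ with probability at least $0.9$. The map $\mathrm{Id}\otimes e^\top/\|e\|^2$ annihilates the $g_i$, sends $w^\star\otimes e_1$ to $w^\star$, and intertwines the oracles. It therefore turns the run into a span run on the original instance. Its norm is $1/\|e\|\le2$.
\end{proof}

\subsection{The simplex family}
\label{app:simplex}
Take $a,b$ from \eqref{eq:ab}. Let $f_1,f_2$ be an orthonormal basis of $\R^2$. Let $\nu_1,\ldots,\nu_J$ be the unit vertices of a regular simplex in $\mathcal E=\R^{J-1}$, so $\sum_j\nu_j=0$ and $\sum_j\nu_j\nu_j^\top=\frac J{J-1}\mathrm{Id}_{\mathcal E}$. For $s\in[0,1]$ define, in $\R^2\oplus\mathcal E$,
\[
p=\sqrt{bs}\,f_1+\sqrt{a(1-s)}\,f_2,\qquad \tau=\|p\|^2\in[a,b],\qquad u_j=p+\sqrt{1-\tau}\,\nu_j.
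\]
In block $s$, channel $j$ is the equation $\langle u_j,w\rangle=c_s$, where $c_s>0$ is chosen later. In the general class, where $b=1$ and $J\ge3$, it also requires $w\perp\mathcal E\cap\nu_j^\perp$.

The matrix $\sum_ju_ju_j^\top$ has eigenvalue $J\tau$ on $p$ and $J(1-\tau)/(J-1)$ on $\mathcal E$. The second is at most $\Xi^2$ times the first, since $\tau\ge a$. In the independent class it is also at least $\Xi^{-2}$ times the first, and the $u_j$ are linearly independent. In the general class, the projectors onto the extra rows sum to $\frac{J(J-2)}{J-1}\mathrm{Id}_{\mathcal E}$. Adding a multiple of them raises the second eigenvalue to the first whenever it is smaller.

Thus each block has $\chis\le\Xi$, and by \eqref{eq:admissible} so does any direct sum of blocks. The blocks $s=0$ and $s=1$ give $\sum_jP_j$ the eigenvalues $Ja$ and $Jb$. This completes the proof of Proposition~\ref{prop:whitening}.

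\begin{lemma}[Error after $k$ batches]
\label{lem:simplex}
Let $\Gamma=\kappa b/a>1$ and $\varrho=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$. For each $k$ there is a direct sum of these blocks on which every span run with $k$ batches has error at least $\Gamma^{-1}\varrho^{k+1}\|w^\star\|$.
\end{lemma}
\begin{proof}
In each block let $H=\mathrm{Id}+(\kappa-1)f_2f_2^\top$. Put $t=p^\top H^{-1}p=bs+a(1-s)/\kappa$, which ranges over $[a/\kappa,b]$. The solution in block $s$ is $w_s^\star=c_sH^{-1}p/t$.

Let $\mathcal K_k$ consist of the vectors whose blocks are
\[
c_s\bigl(q_1(s)\sqrt{bs}\,f_1+q_2(s)\sqrt{a(1-s)}\,f_2+\sqrt{1-\tau}\,q_3(s)\bigr),
\]
for polynomials $q_1,q_2,q_3$ of degree less than $k$, where $q_3$ takes values in $\mathcal E$. This space is invariant under $H$. On it, $\langle u_j,w_s\rangle/c_s$ is a polynomial in $s$ of degree at most $k$, so every channel call maps $\mathcal K_k$ into $\mathcal K_{k+1}$. The output therefore lies in $\mathcal K_k$.

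Since $\|w_s^\star\|\le c_s\sqrt b/t$, the $f_1$ coordinate shows that
\[
\|w_s-w_s^\star\|\ge\sqrt s\,|1-tq_1(s)|\,\|w_s^\star\|\ge|r(t)|\,\|w_s^\star\|,\qquad r(t):=s\,(1-tq_1(s)).
\]
As a polynomial in $t$, $r$ has degree at most $k+1$, and $|r(0)|=1/(\Gamma-1)$.

Choose the blocks so that $t$ runs over the $k+2$ Chebyshev extremal points $t_i$ of $[a/\kappa,b]$. Lagrange interpolation gives $r(0)=\sum_i\lambda_ir(t_i)$, where the $\lambda_i$ alternate in sign. Applying the same formula to the Chebyshev polynomial gives $\sum_i|\lambda_i|=\mathsf T_{k+1}(\frac{\Gamma+1}{\Gamma-1})\le\varrho^{-(k+1)}$. Choose the $c_s$ so that the squared norms of the blocks of $w^\star$ are proportional to $|\lambda_i|$. By Cauchy--Schwarz, the relative error is at least $|r(0)|/\sum_i|\lambda_i|$.
\end{proof}

\subsection{Proof of the stacked and randomized bounds in Theorem~\ref{thm:minimax}}
By the two lemmas, success with $k$ batches requires $\varrho^{k+1}\le4\Gamma\eps$. Here $9\le\Gamma\le J\kappa\Xi^2$ and $\log(1/\varrho)\le3/\sqrt\Gamma$. Hence $k=\Omega(\sqrt{\kappa b/a}\,\log(1/\eps))$, which gives both stacked bounds. For $\kappa=1$ the problem is to project a point revealed by one gradient call. Chebyshev iteration then has error at most $2\varrho^kR$, so the factor $\varrho$ is exact.

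For the randomized bound, take the instance of Lemma~\ref{lem:simplex} with two independent channels, for which $\Gamma=\kappa\Xi^2$. Form the orthogonal sum of $\lfloor J/2\rfloor$ copies, each with its own pair of channels. A leftover channel sets an extra coordinate to zero. Then $\chis\le\Xi$. In a span run with at most $k\lfloor J/2\rfloor$ calls, some pair is called at most $k$ times, and the corresponding part of the output lies in $\mathcal K_k$. The relative error is at least $J^{-1/2}\Gamma^{-1}\varrho^{k+1}$. By Lemma~\ref{lem:rotation}, success requires $k=\Omega(\Xi\,\Tsc)$. \qed

\section{The Deterministic Lower Bound}
\label{app:det}
For $J<8$ the claim follows from the randomized bound. Let $J\ge8$ and $\Xi\ge3$, and put
\[
\ell=\lfloor J/8\rfloor,\qquad
\varphi(r)=\sum_{m=1}^{\ell}\frac{\one\{|r|<m\}}{2m-1}\quad(r\in\Z),\qquad
\gamma=\frac{36}{\Xi J\varphi(0)}.
\]
Then $\varphi(0)\ge1$, $\varphi(0)\asymp\log J$ and $\gamma\le\gamma\ell\le3/2$. Define $\rho\in[1/4,1)$ by $(1-\rho)^2=\gamma^2\rho$, so $1-\rho\ge\gamma/2$. Write $\varphi_t=\varphi(\cdot-t)$. Let $\Sigma=(\rho^{|s-t|})_{s,t\in\Z}$, and let $\Sigma_N$ be its restriction to $\{1,\ldots,N\}$.

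\subsection{A hidden preconditioner for every order of calls}
The first lemma is Frostman's maximum principle for convex kernels on the line; see also \citet{alfonsi}.

\begin{lemma}[Interpolation by logarithmic bumps]
\label{lem:bump}
For every finite $\cT\subset\Z$ there are $c_t\in[0,1/\varphi(0)]$ such that $\sum_{t\in\cT}c_t\varphi_t$ equals $1$ on $\cT$.
\end{lemma}
\begin{proof}
Assume $\cT\ne\varnothing$. Let $\pi$ minimize $\sum_{s,t}\pi_s\pi_t\varphi(s-t)$ over probability vectors on $\cT$, with minimum $W>0$. By first-order optimality, $u=\sum_t\pi_t\varphi_t$ is at least $W$ on $\cT$ and equals $W$ on the support of $\pi$. The even function $\varphi$ is convex and nonincreasing on $r\ge0$. Hence $u$ is convex between consecutive support points and does not increase beyond the extreme ones, so $u\le W$ everywhere. Take $c=\pi/W$. Since $\varphi\ge0$, we have $c_t\varphi(0)\le1$.
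\end{proof}

\begin{lemma}[Total size of the bumps]
\label{lem:fourier}
On $\ell_2(\Z)$ we have $\sum_{t\in\Z}\varphi_t\varphi_t^\top\preceq\frac{13\rho}{1-\rho^2}\Sigma$.
\end{lemma}
\begin{proof}
Both sides are convolutions. Their symbols at frequency $2x$, $0\le x\le\pi/2$, are $\widehat\varphi(2x)^2$ and $13/(\gamma^2+4\sin^2x)$. We have $|\widehat\varphi|\le\sum_r\varphi(r)=\ell$, and
\[
\widehat\varphi(2x)\sin x=\sum_{m=1}^\ell\frac{\sin((2m-1)x)}{2m-1}=\int_0^x\frac{\sin(2\ell y)}{2\sin y}\,dy.
\]
The arches of the integrand alternate in sign and decrease in size. The first has length $\pi/(2\ell)$ and height at most $\ell$, so the integral lies in $[0,\pi/2]$. Thus $\widehat\varphi(2x)^2(\gamma^2+4\sin^2x)\le9/4+\pi^2<13$.
\end{proof}

\begin{proposition}[Decomposition avoiding any coloring]
\label{prop:coloring}
Let $\cT_1,\ldots,\cT_J$ be disjoint subsets of $\{1,\ldots,N\}$. There are matrices $M_j\succeq0$, whose rows and columns indexed by $\cT_j$ vanish, such that $\Sigma_N\preceq\sum_jM_j\preceq\Xi^2\Sigma_N$.
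\end{proposition}
\begin{proof}
Call a vector on $\Z$ \emph{legal} if it vanishes on some $\cT_j$. Each $\varphi_t$ is legal, since its support has fewer than $J$ points. Summing two geometric series gives
\[
\Sigma=\sum_I\omega_I\one_I\one_I^\top,\qquad \omega_I=(1-\rho)^2\rho^{|I|-1},
\]
where $I$ ranges over the nonempty finite intervals of $\Z$. We correct each $\one_I$ to a legal vector.

Call $j$ \emph{good} for $I$ if $|\cT_j\cap I|\le4|I|/J$ and $\cT_j$ avoids the first $\ell$ and last $\ell$ points of $I$. Each condition excludes at most $J/4$ indices, so at least $J/2$ are good. For good $j$, let $u_{I,j}$ be the interpolant of Lemma~\ref{lem:bump} for $\cT_j\cap I$. It is supported in $I$. Hence $\one_I-u_{I,j}$ vanishes on all of $\cT_j$ and is legal.

By Cauchy--Schwarz,
\[
u_{I,j}u_{I,j}^\top\preceq\frac{4|I|}{J\varphi(0)^2}\sum_{t\in\cT_j\cap I}\varphi_t\varphi_t^\top.
\]
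Let $\E_j$ denote the average over the good indices. The sets $\cT_j$ are disjoint, so
\[
\E_j\,u_{I,j}u_{I,j}^\top\preceq\frac{8|I|}{J^2\varphi(0)^2}\sum_{t\in I}\varphi_t\varphi_t^\top.
\]
For each $t$ we have $\sum_{I\ni t}\omega_I|I|=(1-\rho)^2\sum_{m\ge1}m^2\rho^{m-1}=\frac{1+\rho}{1-\rho}$. Therefore
\[
\sum_I\omega_I\,\E_j\,u_{I,j}u_{I,j}^\top\preceq Y:=\frac{8(1+\rho)}{(1-\rho)J^2\varphi(0)^2}\sum_{t\in\Z}\varphi_t\varphi_t^\top.
\]
By Lemma~\ref{lem:fourier} and the choice of $\gamma$,
\[
Y\preceq\frac{104}{\gamma^2J^2\varphi(0)^2}\Sigma\preceq\frac{\Xi^2}{12}\Sigma.
\]

Put $X=\sum_I\omega_I\,\E_j(\one_I-u_{I,j})(\one_I-u_{I,j})^\top$. The inequality $(u+v)(u+v)^\top\preceq2uu^\top+2vv^\top$ gives $\Sigma\preceq2X+2Y$ and $X\preceq2\Sigma+2Y$. Hence
\[
\Sigma\preceq2(X+Y)\preceq(4+\Xi^2/2)\Sigma\preceq\Xi^2\Sigma.
\]
The matrix $2(X+Y)$ is an entrywise convergent nonnegative combination of outer products of legal vectors. Restrict it to $\{1,\ldots,N\}$, and assign each term to an index $j$ for which its vector vanishes on $\cT_j$.
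\end{proof}

\subsection{Proof of the deterministic bound in Theorem~\ref{thm:minimax}}
Consider a deterministic method with at most $N-1$ channel calls, $N\ge2$. Add dummy calls so that there are exactly $N-1$, and treat the output as the argument of an $N$th call. Let $j_t$ be the channel of call $t$.

\paragraph{The instance.}
For orthonormal vectors $p_0,\ldots,p_N,q_1,\ldots,q_N$, let $B$ have rows
\[
r_t=\sigma_tp_t-\sigma_{t-1}p_{t-1}+\gamma q_t,\qquad t=1,\ldots,N,
\]
where $\sigma_0=\sigma_N=\sqrt{1-\rho}$ and $\sigma_t=1$ otherwise. The constraints are $Bw=e_1$. Channel $j$ consists of all equations $t$ with $j_t\ne j$. The objective has $H=\mathrm{Id}+(\kappa-1)\sum_tq_tq_t^\top$.

\paragraph{Its intrinsic factor.}
The matrix $BB^\top$ is tridiagonal with off-diagonal entries $-1$. Its first and last diagonal entries are $1/\rho$, and the others are $(1+\rho^2)/\rho$. Direct multiplication shows that $BB^\top=\frac{1-\rho^2}\rho\Sigma_N^{-1}$. Apply Proposition~\ref{prop:coloring} with $\cT_j=\{t:j_t=j\}$, and set $G_j=\frac\rho{1-\rho^2}B^\top M_jB$. Then $\Range(G_j)\subseteq U_j$. Since $P=B^\top(BB^\top)^{-1}B$, we obtain $P\preceq\sum_jG_j\preceq\Xi^2P$. Thus $\chis\le\Xi$ for every sequence $(j_t)$.

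\paragraph{The resisting oracle.}
Fix $p_0$ at the start. Once the argument of call $t$ has been submitted, choose $p_t,q_t$ orthogonal to all arguments submitted so far, including those of gradient calls, and to the earlier basis vectors. This is possible when $d$ exceeds $2N+1$ plus the total number of queries.

We check that no answer depends on later choices. A gradient answer involves only the $q_s$ already chosen, since the later ones are orthogonal to its argument. At call $t$, channel $j_t$ lacks row $t$. Its row space therefore splits orthogonally into the span of its rows $s<t$ and the span of its rows $s>t$. The latter rows involve only basis vectors of index at least $t$, so they are orthogonal to the argument $w$. They are also orthogonal to $w^\star$, because their right-hand sides vanish. The answer is thus the projection of $w-\alpha w^\star$ onto the span of the channel's rows $s<t$. These rows and their right-hand sides are already fixed.

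The run is therefore a run on the final instance, and its output is orthogonal to $p_N$.

\paragraph{The last coordinate of the solution.}
We have $w^\star=H^{-1}B^\top y$, where $BH^{-1}B^\top y=e_1$. With $y_{N+1}:=\rho y_N$, equations $2,\ldots,N$ read
\[
y_{t-1}+y_{t+1}=2y_t\cosh\xi,\qquad 2\cosh\xi=2+\gamma^2/\kappa.
\]
Put $m=\sqrt\kappa/\gamma$, so that $0<\xi\le1/m$. Since $y\ne0$, we have $y_N\ne0$, and
\[
0\le\frac{y_{N-i}}{y_N}=\frac{\sinh((i+1)\xi)-\rho\sinh(i\xi)}{\sinh\xi}\le(i+1)e^{i\xi}.
\]
As $\|B\|^2\le4+\gamma^2\le25/4$, this gives $\|w^\star\|\le\frac52N^{3/2}e^{N/m}|y_N|$. On the other hand, $|\langle p_N,w^\star\rangle|=\sqrt{1-\rho}\,|y_N|\ge\sqrt{\gamma/2}\,|y_N|$. Using $(N/m)^{3/2}\le e^{N/m}$, we conclude that
\[
\frac{\|w_{\rm out}-w^\star\|}R\ge\frac{\sqrt\gamma}{8m^{3/2}}\,e^{-2N/m}.
\]
The prefactor is at least a fixed negative power of $J\kappa\Xi$. For a large enough $c$, success therefore requires $N=\Omega(m\log(1/\eps))$. Since $m=\sqrt\kappa\,\Xi J\varphi(0)/36$ and $\varphi(0)\asymp\log J$, this proves $\mathfrak C_{\rm det}=\Omega(\log J\cdot\Xi\,\Tsc)$. \qed

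\end{document}
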